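# Extensive Memory Capacity of Hebbian Oscillator Networks with a General Coupling Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ phase oscillators that stores $\alpha N$ random binary patterns by the standard Hebb rule is analyzed rigorously at small fixed load $\alpha$. The coupling function $g$ is smooth and need not be odd. It is assumed to hold a single pattern stably, with no competing locked phase. With $f(\phi)=[g(\phi)-g(\phi+\pi)]/2$, retrieval is shown to be governed by the sign of $\beta=f''(0)^2/f'(0)-f'''(0)$.

If $\beta>0$, a pattern is recalled from a mildly corrupted cue whose errors are independent of the patterns and avoid one unstable phase. The overlap $m$ satisfies $1-m\sim\frac12(f(0)^2\alpha/\beta^2)^{1/3}$ when $f(0)\ne0$, and $1-m=O(\sqrt\alpha)$ when $f(0)=0$. Recall lasts forever for odd $g$ without noise, so the Hebbian Kuramoto network has capacity at least proportional to $N$. For general $g$, it lasts for a time exponential in $N$ under noise of intensity between $\alpha\log^2(1/\alpha)$ and $\alpha^{0.9}$. If $\beta<0$ and $f(0)\ne0$, the state moves a fixed distance away from the pattern, however small the load.

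## I. Introduction

An oscillator neural network represents a binary pattern by dividing its units into two groups that fire in anti-phase. The simplest way to store such patterns is the Hebb rule of the Hopfield model. The physical nature of the oscillators then enters through one periodic function, the coupling function. This paper asks which coupling functions make the network a working memory.

For the sine function, Aonishi [1] obtained the capacity $\alpha_c=0.042$ by a nonrigorous signal-to-noise analysis. He also found numerically that the patterns themselves are unstable once three are stored, and that the shape of the coupling function changes the capacity. He left a theory for general coupling functions as an open problem. Related calculations for phase-valued patterns [2,3] also assume sinusoidal coupling.

Rigorous work has mainly pointed to an obstruction. Hölzel and Krischer [4] showed that orthogonal patterns all lie in one degenerate attracting set, so that arbitrarily small perturbations can move the state from one memory to another. Other authors changed the model by adding a uniform second-harmonic coupling [5,6], many-body couplings [7], or a special graph [8]. A recent survey [9] still describes the original model by the value $0.042$ and the instability of its patterns. For the Hopfield model, extensive capacity was proved by Newman [10] and by Komlós and Paturi [11]. We know of no corresponding theorem for the oscillator network, even with sine coupling.

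In this paper, we treat general smooth coupling functions at small load. There are two difficulties. First, every other stored pattern gives a nearly neutral direction at the pattern being recalled, so the cross-talk cannot be treated as a perturbation of a stable state. Second, the coupling function of a real oscillator is usually not odd, and the dynamics is then not a gradient flow.

We derive an equation for all the nearly neutral directions at once, with an error bound independent of their number. It shows that the cross-talk itself holds the state near the pattern, provided that one cubic coefficient is positive. This resembles order by disorder in magnets [12], and the selection among degenerate states by random patterns in [13]. Our estimates on small sets of sites follow the tradition of [10,11]. The comparison with decoupled dynamics through Girsanov's formula is a standard mean-field device; see [14].

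## II. An oscillator network with a general coupling function

We consider the phase equation

$$
d\phi_i=-\sum_{j=1}^NJ_{ij}\,g(\phi_i-\phi_j)\,dt+\sqrt{2D}\,dB_i,\qquad J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu . \tag{1}
$$

Here $g$ is $C^\infty$ and $2\pi$-periodic, the $\xi_i^\mu=e^{\mathrm i\theta_i^\mu}$ are independent uniform signs, and the $B_i$ are independent Brownian motions. The model of [1] is $D=0$. We fix $\alpha$, put $p=\lceil\alpha N\rceil$, and let $N\to\infty$. The rounding is ignored below. Write $L=\log(1/\alpha)$. The overlap with the first pattern is

$$m(t)=\Big|\frac1N\sum_i\xi_i^1e^{\mathrm i\phi_i(t)}\Big|.$$

Split $g=f+\tilde f$, where $f(\phi)=[g(\phi)-g(\phi+\pi)]/2$ contains the odd harmonics. Put $f_0=f(0)$, $a=f'(0)$ and $\tilde a=\tilde f'(0)$. We assume throughout:

**(H)** $a>0$ and $g'(\pi)=\tilde a-a<0$. On the circle, $f-f_0$ has exactly one zero $u_*$ other than $0$, and $f'(u_*)<0$.

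The first two inequalities give linear stability when a large network stores only one pattern. The last condition says that an oscillator then has no second stable phase. Define

$$
\beta=\frac{f''(0)^2}{f'(0)}-f'''(0). \tag{2}
$$

A *cue* with parameters $(d_0,\epsilon_0)$ is an initial state $\phi_i(0)=\theta_i^1+\epsilon_i$. The errors $\epsilon_i\in(-\pi,\pi]$ are nonrandom, lie at distance at least $d_0$ from $u_*$, and satisfy $N^{-1}\sum_i\epsilon_i^2\le\epsilon_0^2$. If $f_0\neq0$, then $u_*\ne\pi$, so a fixed fraction of the bits may be flipped exactly. If $f_0=0$, flipped bits must be offset from $\pi$. Some offset is unavoidable for odd $g$ and $D=0$, because every binary state is then an equilibrium.

We call an event *typical* if its probability is at least $1-e^{-c_\alpha N}$ for some $c_\alpha>0$ and all large $N$.

**Theorem 1.** *Assume (H) and $\beta>0$, and let $d_0>0$. There are $\epsilon_0,\alpha_0,C>0$, depending only on $g$ and $d_0$, with the following property. For $0<\alpha\le\alpha_0$ and any given cue, it is typical that for all $\alpha^{-2/5}\le t<t_{\max}$,*

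$$
\Big|1-m(t)-\frac12\Big(\frac{f_0^2\,\alpha}{\beta^2}\Big)^{1/3}\Big|\le C\alpha^{11/30}\quad\text{if }f_0\ne0,\qquad
1-m(t)\le C\sqrt\alpha\quad\text{if }f_0=0. \tag{3}
$$

*Here one may take:*

1. *$t_{\max}=\infty$, if $g$ is odd and $D=0$;*
2. *$t_{\max}=e^{c_\alpha N}$, if $\alpha L^2\le D\le\alpha^{0.9}$;*
3. *$t_{\max}=\alpha^{-3/5}$, if $D=0$.*

The permitted corruption $\epsilon_0$ does not depend on $\alpha$. By symmetry and a union bound, the theorem holds for all $p$ patterns together, with one cue for each.

**Theorem 2.** *Assume (H) and $\beta<0$, and let $d_0>0$. There are $\gamma,\epsilon_0,\alpha_0,C>0$, depending only on $g$ and $d_0$, such that the following is typical for $0<\alpha\le\alpha_0$ and $0\le D\le\alpha^{0.9}$.*

*(a) If $f_0\ne0$, then from any given cue the overlap first reaches $1-C\alpha^{0.89}$, and later falls below $1-\gamma$, by time $C\alpha^{-1/3}$.*

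*(b) If $f_0=0$, there is an initial state, depending on the patterns, with $m\ge1-C\sqrt\alpha$, from which the overlap falls below $1-\gamma$.*

Thus, under (H), for $f_0\beta\neq0$ and noise as in case 2, the overlap stays arbitrarily close to one at small positive load if and only if $\beta>0$.

Below, $C$, $c$ and the constants in $O(\cdot)$ depend at most on $g$ and $d_0$. The load $\alpha$ is small, $D\le\alpha^{0.9}$, and $N$ is large in terms of $\alpha$.

## III. Estimates of the cross-talk noise

### A. Notation

For $Y\in\mathbb C^N$, products, powers and absolute values are taken entrywise. We write

$$\langle Y\rangle=N^{-1}\sum_iY_i,\qquad \|Y\|=\langle|Y|^2\rangle^{1/2},\qquad \|Y\|_1=\langle|Y|\rangle.$$

For a vector $x$ indexed by patterns, $|x|$ is the Euclidean norm and $x^3$ is the entrywise cube. Matrices carry the operator norm.

Put $s_i=\xi_i^1$, $S=\operatorname{diag}(s)$ and $X_{i\mu}=s_i\xi_i^\mu$. Then $X=[\mathbf 1,H]$, where $H$ is a matrix of independent signs, independent of $s$. Define

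$$
K=\frac{XX^T}N,\qquad \bar\eta=\frac{H^T\mathbf 1}N,\qquad W=\frac1{\sqrt\alpha}\Big(\frac{H^TH}N-I\Big).
$$

Thus $J=SKS$ and $K\mathbf 1=\mathbf 1+H\bar\eta$.

For a reference phase $\psi$, let $u_i=\phi_i-\theta_i^1-\psi$, taken in $(-\pi,\pi]$. The sum in Eq. (1) equals $F_i(u_i)$, where

$$
F_i(\vartheta)=\sum_jK_{ij}f(\vartheta-u_j)+\sum_jJ_{ij}\tilde f(\vartheta-u_j)
=\sum_{k\in\mathbb Z}\hat g_k\,e^{\mathrm ik\vartheta}\big(K^{(k)}e^{-\mathrm iku}\big)_i . \tag{4}
$$

Here $K^{(k)}=K$ for odd $k$, and $K^{(k)}=J$ for even $k$. We write $F(u)$ for the vector $(F_i(u_i))_i$. The Fourier coefficients $\hat g_k$ decay faster than any power, so bounds that are polynomial in $k$ can always be summed.

We also use

$$
|Y|_*=\frac{|X^TY|}N,\qquad \kappa(\delta)^2=\alpha+\delta\log\frac e\delta,\qquad [Y]=\max_{A\ne\emptyset}\frac{\|Y1_A\|}{\kappa(|A|/N)} .
$$

Finally, $\rho\in[\alpha^{1/4},\rho_0]$ denotes a scale, where $\rho_0$ is a small constant. Put $\lambda=\rho^{-0.01}$ and $\ell=\lambda\rho$. Let $z^\flat$ denote the vector $z$ with its entries clipped to $[-\ell,\ell]$. Only $O(L)$ nonrandom values of $\rho$ will be used.

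### B. Random matrix bounds

Besides Hoeffding's inequality, we use these standard facts [15].

- A $k\times p$ matrix of independent signs has norm at most $C(\sqrt k+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$.
- (Bernstein.) For $0<t\le1$, the average of $N$ i.i.d. variables of subexponential norm at most one deviates from its mean by $t$ with probability at most $2e^{-cNt^2}$.
- (Hanson–Wright.) For a vector $\sigma$ of independent signs, $\mathbb P(|\sigma^TA\sigma-\operatorname{tr}A|>t)\le2\exp(-c\min(t^2/\|A\|_F^2,\,t/\|A\|))$.
- The unit ball of $\mathbb R^p$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^p$.

We also use that the supremum of the modulus of a continuous martingale, started at zero and with quadratic variation at most $v$, exceeds $t$ with probability at most $2e^{-t^2/2v}$.

**Lemma 1.** *The following are typical.*

*(a) $\|X^TX/N-I\|$ and $\|X^TSX/N\|$ are $O(\sqrt\alpha)$.*

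*(b) $[Xy]\le C|y|$ for all $y$.*

*(c) For all $|x|\le\rho$, with $z=Hx$, and for each $\varphi\in\{z^\flat,\ sz^\flat,\ (z^\flat)^2/\ell\}$, the matrix $X^T\operatorname{diag}(\varphi)X/N$ is within $C\rho^{2.9}$ of its expectation at that $x$.*

*(d) $|\bar\eta|=\sqrt\alpha+O(\alpha)$, and all entries of $\bar\eta$ are $O(\alpha)$. For each $\mu$, let $b$ be column $\mu$ of $W$ without its zero diagonal entry, and let $M$ be $W$ without row and column $\mu$. Then $|b|^2-1$, $b\cdot Mb$, $|Mb|^2-1$ and all entries of $b$ are $O(\sqrt\alpha)$.*

*Proof.* Part (a) follows from Bernstein's inequality for the quadratic forms on a $1/4$-net. For (b), note that $SX$ has independent signs. Apply the first fact to every set of $k$ rows, with $t^2=2p+2k\log(eN/k)$.

For (c), we have $|\varphi_i|\le\ell$. Bernstein's inequality gives a deviation of at most $C\ell\sqrt{\alpha L}\le C\rho^{2.9}$, simultaneously on an $\alpha^2\rho$-net of the ball $|x|\le\rho$. Moving $x$ to the net changes $\varphi$ by $O(\alpha^2\rho)$ in norm. The entries that change by more than $\ell\sqrt\alpha$ therefore have density at most $\alpha$. By (b), they change the matrix by $O(\ell\alpha L)$. The other entries change it by $O(\ell\sqrt\alpha)$. The expectation changes by $O(\alpha^2\rho)$, since normalized sums of signs have bounded moments.

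For (d), condition on all columns of $H$ except column $\mu$. Then $b$ is linear in that column, with covariance $(I+\sqrt\alpha M)/p$. When $\|M\|\le C$, which is typical by (a), the Hanson–Wright inequality gives

$$b\cdot M^jb=p^{-1}\operatorname{tr}M^j+O(\sqrt\alpha),\qquad j=0,1,2.$$

Now $\operatorname{tr}M=0$, and the case $j=0$, applied to all columns, gives $\operatorname{tr}M^2=p(1+O(\sqrt\alpha))$. Hoeffding's inequality bounds the entries. The vector $\bar\eta$ has independent entries and is handled by the inequalities of Bernstein and Hoeffding. ∎

From now on we assume these bounds. Part (a) says that the Gram matrix of $[X,SX]/\sqrt N$ is $I+O(\sqrt\alpha)$. Since $\tilde a<a$ and $J\geq0$, this gives

$$
\|K^2-K\|,\ \|KJ\|,\ \|J\mathbf 1\|,\ \|H\bar\eta\|=O(\sqrt\alpha),\qquad aK+\tilde aJ\le(a+C\sqrt\alpha)I. \tag{5}
$$

Part (b) and duality give

$$
[KY]\le C|Y|_*\le C\|Y\|,\qquad [JY]\le C|sY|_*,\qquad |Y1_A|_*\le C\kappa(|A|/N)\,\|Y1_A\|. \tag{6}
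$$

Suppose $[Y]\le1$ and $\Lambda>0$. The density $\delta$ of the set $\{|Y|>\Lambda\}$ satisfies $\Lambda^2\delta\le\kappa(\delta)^2$. Hence either $\kappa(\delta)^2\le2\alpha$ or $\delta\le e^{1-\Lambda^2/2}$. In both cases,

$$
\|Y1_{|Y|>\Lambda}\|^2\le C(\alpha+e^{-c\Lambda^2}). \tag{7}
$$

Taking $\Lambda=\lambda$, we find that every $Y$ satisfies

$$
|Y|\le\lambda[Y]+Y',\qquad\text{with }\|Y'\|\le C\rho^2[Y]. \tag{8}
$$

Applying Eq. (8) to $Xy$ for unit vectors $y$ yields

$$
|Y|_*\le C\lambda\|Y\|_1+C\rho^2\|Y\|. \tag{9}
$$

Finally, let $h_i=\|F_i-f\|_{C^1}$. Write $e^{-\mathrm iku}=\mathbf 1+(e^{-\mathrm iku}-\mathbf 1)$ in Eq. (4). Then Eqs. (5) and (6) show that, at every state,

$$
[h]\le C(\|u\|+\sqrt\alpha). \tag{10}
$$

### C. Correction of the cue

**Lemma 2.** *If $\epsilon_0$ is small enough, then typically $\|u\|^2\le C\alpha^{0.89}$ at time $T_1=2L/a$, for a suitable reference phase.*

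*Proof.* Take $\psi=-f_0t$. Let $u^\circ$ solve

$$\dot u_i^\circ=f_0-F^\circ(u_i^\circ),\qquad F^\circ(\vartheta)=\langle f(\vartheta-u^\circ)\rangle,\qquad u_i^\circ(0)=\epsilon_i .$$

Fix a small $\varepsilon>0$. By (H), the scalar flow $\dot u=f_0-f(u)$ carries all points at distance at least $d_0$ from $u_*$ into $[-\varepsilon/2,\varepsilon/2]$ at some time $T_0$. Since $|F^\circ-f|\le C\|u^\circ\|\le Ce^{Ct}\epsilon_0$, a small $\epsilon_0$ ensures that $|u_i^\circ(T_0)|\le\varepsilon$ for all $i$. Thereafter $(F^\circ)'\ge a/2$ on the shortest arc containing these phases. The length of the arc thus decays at least like $e^{-at/2}$, and is $O(\alpha)$ at time $T_1$.

The path $u^\circ$ is not random. By Hoeffding's inequality and a net, typically

$$|H^Te^{-\mathrm iku^\circ}|+|X^TSe^{-\mathrm iku^\circ}|\le C(1+|k|)N\sqrt\alpha$$

for all $k$ and all $t\le T_1$. Indeed, it suffices to check $|k|\le1/\alpha$ on a time grid of mesh $\alpha$. Therefore, in the norm $\|\cdot\|$,

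$$
F(u)-F^\circ(u)=\sum_k\hat g_ke^{\mathrm iku}K^{(k)}\big(e^{-\mathrm iku}-e^{-\mathrm iku^\circ}\big)+O(\sqrt\alpha). \tag{11}
$$

Put $r=u-u^\circ$ on the circle. Define $\Omega$ by $\Omega(0)=0$ and $\Omega'(r)=r\,\varsigma(r/\varepsilon)$. Here $0\le\varsigma\le1$ is a smooth even cutoff, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Set $q=\Omega'(r)$ and $\mathcal E=\langle\Omega(r)\rangle$. Then $\|q\|^2\le8\mathcal E$, and the set $\{|r|>\varepsilon\}$ has density $\delta\le2\mathcal E/\varepsilon^2$. The drift of $\mathcal E$ is

$$-\langle q\,(F(u)-F^\circ(u^\circ))\rangle+O(D).$$

By Eq. (11), this is always at most $C_\varepsilon(\mathcal E+\alpha+D)$.

After time $T_0$ there is a better bound. Let $\vartheta_0$ be a point of the arc. Entrywise,

$$e^{-\mathrm iku}-e^{-\mathrm iku^\circ}=-\mathrm ike^{-\mathrm ik\vartheta_0}q+O\big(k^2\varepsilon|q|+|k|1_{|r|>\varepsilon}\big).$$

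Where $q_i\ne0$, we have $e^{\mathrm iku_i}=e^{\mathrm ik\vartheta_0}+O(|k|\varepsilon)$ and $q_i(F^\circ(u_i)-F^\circ(u_i^\circ))\ge(a-C\varepsilon)q_i^2$. By Eq. (6), the drift is therefore at most

$$\langle q\,(aK+\tilde aJ-a)q\rangle+C\|q\|\big(\varepsilon\|q\|+\kappa(\delta)\sqrt\delta+\sqrt\alpha\big)+CD .$$

While $\mathcal E\le\sqrt\alpha$, Eq. (5) bounds this by $C_1\varepsilon\mathcal E+C_\varepsilon(\alpha+D)$, with $C_1$ independent of $\varepsilon$. Choose $\varepsilon$ so that $2C_1\varepsilon/a\le0.01$.

The martingale part of $\mathcal E$ has quadratic variation $O(T_1/N)$, so it typically stays below $\alpha^2$ in modulus. Gronwall's inequality gives $\mathcal E\le C\alpha^{0.89}$ up to time $T_1$. Since $\|r\|^2\le C_\varepsilon\mathcal E$, the lemma follows. ∎

## IV. Reduction to the slow dynamics

Fix a smooth periodic function $\chi$ which, near zero, is the inverse of

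$$
v\mapsto v+\frac{f''(0)}{2a}v^2 . \tag{12}
$$

This coordinate will remove the quadratic terms of the odd harmonics. Define

$$
v=\chi(u),\qquad \bar v=\langle v\rangle,\qquad x=\frac{H^Tv}N,\qquad z=Hx,\qquad w=v-Kv=v-\bar v\mathbf 1-z.
$$

Let the reference phase obey $\dot\psi=-f_0+\bar v$. Itô's formula gives

$$
dv=\big(V+D\chi''(u)\big)dt+\sqrt{2D}\,\chi'(u)\,dB,\qquad V=-\chi'(u)\big(F(u)-f_0+\bar v\big). \tag{13}
$$

Let $u_0>0$ be a small constant, to be fixed in Lemma 4. Choose a smooth even function $\omega$ that is nondecreasing in $|u|$, vanishes for $|u|\le u_0/2$, and equals one for $|u|\ge u_0$. Then $\Delta=\langle\omega(u)\rangle$ measures the fraction of oscillators that have strayed from the pattern. We call a state *$\rho$-regular* if

$$
|x|\le\rho,\qquad|\bar v|\le\rho^{2.6},\qquad\|w\|\le\rho^{1.7},\qquad\Delta\le\rho^{3.5}. \tag{14}
$$

**Lemma 3.** *At every $\rho$-regular state, with constants independent of $u_0$,*

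$$1-m=\tfrac12|x|^2+O(\rho^{2.7}), \tag{15}$$

$$\|V+aw-\tilde aJv\|\le C(u_0\|w\|+\rho^{1.75}), \tag{16}$$

$$\langle V\rangle=-\bar v+O(\rho^{2.9}), \tag{17}$$

$$H^TV/N=-f_0\bar\eta+a\sqrt\alpha\,Wx-\beta(|x|^2x-x^3)+O(\rho^{3.2}). \tag{18}$$

*Proof. Step 1: sizes.* By Eq. (7), $\|z-z^\flat\|\le C\rho^3$. The vector $r=|v-z^\flat|+1_{|u|>u_0}$ has bounded entries and satisfies $\|r\|\le C\rho^{1.7}$. Also $|u|\le C(|z^\flat|+r)$. Hence

$$
\|u\|\le C\rho,\qquad \|u^j\|\le C\rho^{1.7},\qquad\|u^j\|_1\le C(\ell^j+\rho^{3.4})\quad(j=2,3,4). \tag{19}
$$

By Eqs. (6) and (9),

$$
|Y|\le|u|^j\ \Longrightarrow\ |Y|_*\le C\rho^{n_j},\qquad(n_0,\dots,n_4)=(0,\ 1,\ 1.9,\ 2.9,\ 3.39). \tag{20}
$$

Since $u=v+O(u^2)$, we have $\langle u\rangle=O(\rho^2)$. Expanding $m=|\langle e^{\mathrm iu}\rangle|$ gives $1-m=\frac12\|v\|^2+O(\rho^{2.9})$, and Eq. (15) follows.

*Step 2: the linear part.* Insert $e^{-\mathrm iku}=1-\mathrm ikv+O(k^2u^2)$ into Eq. (4). By Eq. (8), both $\|uKv\|$ and $\|uJv\|$ are $O(\rho^{1.9})$. Thus

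$$F(u)=f(u)-aKv-\tilde aJv+O(\|u^2\|+\rho^{1.9})$$

in norm, and $V=-aw+\tilde aJv$ up to the same error. Where $|u|\le u_0$, we have $u^2\le C(\ell^2+u_0|v-z^\flat|)$. Therefore $\|u^2\|\le C(u_0\|w\|+\rho^{1.75})$, which proves Eq. (16).

In the remaining steps we compute $X^TV/N$. Call $Y$ *negligible* if $|Y|_*=O(\rho^{3.2})$. By Eq. (9), it suffices that $\|Y\|_1=O(\rho^{3.3})$ and $\|Y\|=O(\rho^{1.6})$. In particular, a product of two vectors of norm $O(\rho^{1.7})$ is negligible if one of them has bounded entries.

*Step 3: even harmonics.* For even $k$, write $Y=Je^{-\mathrm iku}=SXy$. Since $Jv=Jw+JKv$, Eqs. (5) and (19) give $|y|\le2\|Y\|\le C(1+k^2)\rho^{1.7}$. Expand

$$\chi'(u)e^{\mathrm iku}=1+c_kz^\flat+O\big((1+k^2)(r+u^2)\big),\qquad |c_k|\le C(1+|k|),$$

and multiply by $Y$. Up to polynomial factors in $k$, all three terms are negligible. For the first, use Lemma 1(a). For the second, use Lemma 1(c) with $\varphi=sz^\flat$, whose expected matrix is zero. For the third, use the product rule above. So the even harmonics are negligible.

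*Step 4: odd harmonics.* Put $\Gamma(u,u')=\chi'(u)\,(f(u-u')-f_0)$. What remains of $-V_i$ is

$$
\chi'(u_i)\big(\bar v+f_0(H\bar\eta)_i\big)+\sum_jK_{ij}\Gamma(u_i,u_j). \tag{21}
$$

Write $v=\chi(u)$ and $v'=\chi(u')$. By Eq. (12), the terms of $f(u-u')-f_0$ of degree at most two in $(v,v')$ are $(v-v')(a+f''(0)v)$. Also $\chi'(u)=a/(a+f''(0)v)$ near zero. Including degree three, we obtain

$$
\Gamma=a(v-v')+\frac{f''(0)^2}{2a}(v-v')^2(v+v')+\frac{f'''(0)}6(v-v')^3+\mathcal R. \tag{22}
$$

The remainder $\mathcal R$ is smooth on the torus and vanishes to fourth order at the origin.

*The remainder.* By Taylor's formula near the origin and a partition of unity,

$$\mathcal R=\sum_{j=0}^4(e^{\mathrm iu}-1)^j(e^{\mathrm iu'}-1)^{4-j}\mathcal R_j(u,u')$$

with smooth periodic $\mathcal R_j$. Expand each $\mathcal R_j$ in a Fourier series. The contribution of $\mathcal R$ becomes an absolutely convergent combination of vectors $\Phi\,K\Psi$, with $|\Phi|\le|u|^j$ and $|\Psi|\le|u|^{4-j}$.

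For $j\le1$, Eq. (20) gives $\|\Phi K\Psi\|\le C\rho^{2.9}$ and $\|\Phi K\Psi\|_1\le C\rho^{j+n_{4-j}}$. For $j\ge2$, Eqs. (8), (19) and (20) give $\|\Phi K\Psi\|\le C\lambda\rho^{1.7}$ and

$$\|\Phi K\Psi\|_1\le C\rho^{n_{4-j}}\big(\lambda\|u^j\|_1+\rho^2\|u^j\|\big)\le C\rho^{3.39}.$$

Hence $\mathcal R$ is negligible.

*Terms of degree at most one.* The term $a(v-v')$ contributes $aw+avH\bar\eta$. Together with the first term of Eq. (21), and up to negligible vectors, this is

$$aw+\bar v\mathbf 1+f_0H\bar\eta+\big(a+f_0\chi''(0)\big)z^\flat H\bar\eta .$$

Its mean is $\bar v+O(\rho^3)$, because $\langle w\rangle=-\bar\eta\cdot x$. Also

$$H^Tw/N=-\sqrt\alpha\,Wx-\bar v\bar\eta .$$

The expectation of $H^T\operatorname{diag}(z^\flat)H$ vanishes by the symmetry $H\to-H$, so Lemma 1(c) controls the last term. Applying $H^T/N$ to the whole expression therefore gives $f_0\bar\eta-a\sqrt\alpha\,Wx+O(\rho^{3.2})$.

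*Cubic terms.* For a vector $\eta$ of independent signs,

$$\mathbb E(\eta\cdot x)^2=|x|^2,\qquad\mathbb E[\eta(\eta\cdot x)^2]=0,\qquad\mathbb E[\eta(\eta\cdot x)^3]=3|x|^2x-2x^3 .$$

Clipping changes these moments by $O(\rho^4)$, by Hoeffding's inequality. Since $|v^2-(z^\flat)^2|\le2\ell r+r^2$, Eq. (9) and Lemma 1(c) give

$$Kv^2=|x|^2\mathbf 1+O(\rho^{2.6})$$

in norm. We also have $Kv=z^\flat+O(\rho^{2.6})$. The vectors $v^3-(z^\flat)^3$ and $v^2z^\flat-(z^\flat)^3$ are bounded by $C(\ell^2r+r^2)$, so they are negligible.

It follows that $v^3K\mathbf 1$, $v^2Kv$ and $Kv^3$ each differ from $(z^\flat)^2z$ by a negligible vector. For $Kv^3$ we use $X^TK=(I+O(\sqrt\alpha))X^T$. Likewise, $vKv^2$ differs from $|x|^2z$ by a negligible vector. All four have mean $O(\rho^{2.9})$.

By Lemma 1(a,c), up to $O(\rho^{3.2})$, the map $H^T/N$ sends the first three vectors to $y_3=3|x|^2x-2x^3$, and the fourth to $y_1=|x|^2x$. Consequently $(v-v')^2(v+v')$ contributes $y_3-y_1$, and $(v-v')^3$ contributes $-3(y_3-y_1)$. The total is

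$$\tfrac12\beta\,(y_3-y_1)=\beta(|x|^2x-x^3).$$

This proves Eqs. (17) and (18). ∎

**Lemma 4.** *Typically there is a $C^1$ curve $\tilde x$, with $|\tilde x-x|\le C\sqrt{D\alpha}$, for which the following holds at all times if $D=0$, and up to time $e^{c_\alpha N}$ otherwise.*

*Suppose that $|\bar v|\le\frac12\rho^{2.6}$ and $\|w\|\le\frac12\rho^{1.7}$ at time $t_0$, and that $|x|\le\rho$ and $\Delta\le\rho^{3.5}$ on $[t_0,t_1]$. Then the state is $\rho$-regular on this interval, and*

$$
\frac{d\tilde x}{dt}=-f_0\bar\eta+a\sqrt\alpha\,W\tilde x-\beta(|\tilde x|^2\tilde x-\tilde x^3)+O(\rho^{3.2}). \tag{23}
$$

*Moreover, for $t_0\le t'\le t\le t_1$,*

$$
\Delta(t)-\Delta(t')\le C\big(\rho^2(\alpha+D)+e^{-c/\rho^2}\big)(1+t-t'). \tag{24}
$$

*Proof.* Let $\mathcal M$ be the martingale in Eq. (13). Apply the martingale inequality on nets in $\mathbb R^N$ and $\mathbb R^p$. Except with probability $2e^{-p}$, the increments of $\mathcal M$ in a given unit time interval are at most $C\sqrt D$ in $\|\cdot\|$, and at most $C\sqrt{D\alpha}$ in $|\cdot|_*$. Take a union over $e^{c_\alpha N}$ intervals.

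Let $\zeta$ solve $d\zeta=-\zeta\,dt+d\mathcal M$, starting from zero. Integration by parts on each interval gives

$$\|\zeta\|\le C\sqrt D\le C\rho^{1.8},\qquad|\zeta|_*\le C\sqrt{D\alpha}\le C\rho^{3.8}.$$

The vector $\tilde v=v-\zeta$ is $C^1$, with derivative $V+D\chi''(u)+\zeta$. Put $\tilde x=H^T\tilde v/N$ and $\tilde w=(I-K)\tilde v$. While the state is regular, Lemma 3 and Eq. (5) give Eq. (23), together with

$$
\frac{d\tilde w}{dt}=-(a-\tilde aJ)\tilde w+O(u_0\|\tilde w\|+\rho^{1.75}),\qquad \frac{d\langle\tilde v\rangle}{dt}=-\langle\tilde v\rangle+O(\rho^{2.9}).
$$

By (H), $a-\tilde aJ\ge\frac12\min(a,a-\tilde a)$. Fix $u_0$ so small that this term dominates the error proportional to $u_0$. Then $\|w\|\le\frac12\rho^{1.7}+C\rho^{1.75}$ and $|\bar v|\le\frac12\rho^{2.6}+C\rho^{2.9}$. For small $\rho_0$, regularity cannot fail.

The drift of $\Delta$ is

$$\langle\omega'(u)(f_0-F(u)-\bar v)\rangle+D\langle\omega''(u)\rangle .$$

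On the support of $\omega'$, the quantity $f(u)-f_0$ has the sign of $u$ and is bounded away from zero. So site $i$ contributes positively to the first term only if $h_i\ge c$, and its contribution is then at most $Ch_i^2$. By Eqs. (7) and (10), the first term is at most $C(\rho^2\alpha+e^{-c/\rho^2})$. The second is at most $CD\|u\|^2\le CD\rho^2$. The martingale part typically varies by less than $\alpha^2$ on every unit interval. This proves Eq. (24). ∎

## V. Control of stray oscillators

Equation (24) does not prevent stray oscillators from accumulating over very long times. We give two arguments that do.

### A. Odd coupling functions

If $g$ is odd, choose an even periodic $G$ with $G'=-g$. For $D=0$, the energy

$$E=-\frac1{2N}\sum_{i,j}J_{ij}G(\phi_i-\phi_j)$$

is nonincreasing. Let $E_0$ be its value at the first pattern.

**Lemma 5.** *Let $g$ be odd. Every state satisfies $E-E_0\le C(\|u\|^2+\alpha)$. Every $\rho$-regular state satisfies $c\Delta\le E-E_0+C\rho^{3.7}$.*

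*Proof.* Put $U(u)=\int_0^uf$, $\tilde U(u)=\int_0^u\tilde f$ and $Y_k=e^{\mathrm iku}-\mathbf 1$. The Fourier expansion of $G$ gives the identity

$$
E-E_0=\langle U(u)K\mathbf 1\rangle+\langle\tilde U(u)J\mathbf 1\rangle-\frac12\sum_{k\text{ odd}}\hat G_k|Y_k|_*^2-\frac12\sum_{k\text{ even}}\hat G_k|sY_k|_*^2 . \tag{25}
$$

The upper bound follows from Eqs. (5) and (6).

By (H), $U>0$ away from zero, and $U=au^2/2+O(u^4)$. For a small $c_1>0$ we can therefore write $U(u)=a\hat v^2/2+c_1u^4$, with $\hat v=u+O(|u|^3)$. At a regular state, the first two terms of Eq. (25) equal $\langle U(u)\rangle+O(\rho^{3.7})$, by Eqs. (5) and (19).

Next, $\cos ku-1=O(k^2u^2)$ and $\sin ku=k\hat v+O(|k|^3|u|^3)$. Equation (20) gives

$$|Y_k|_*^2=k^2\langle\hat vK\hat v\rangle+O(k^6\rho^{3.8}),$$

and the same holds for $|sY_k|_*^2$ with $J$ in place of $K$. The sums of $k^2\hat G_k$ over odd and even $k$ are $a$ and $\tilde a$. Thus

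$$E-E_0=c_1\langle u^4\rangle+\tfrac12\langle\hat v\,(a-aK-\tilde aJ)\hat v\rangle+O(\rho^{3.7}).$$

The middle term is at least $-C\rho^4$ by Eq. (5), and $\Delta\le C\langle u^4\rangle$. ∎

### B. General coupling functions

Without an energy, the fluctuating cross-talk might keep many oscillators balanced at the unstable phase $u_*$. Weak noise excludes this.

**Lemma 6.** *Let $\alpha L^2\le D\le\alpha^{0.9}$ and $T=L^2$. Start from any state, and use a reference phase rotating at the constant rate $-f_0$. The probability of the following event is at most $e^{-p}$: $\|u\|\le\alpha^{0.1}$ throughout $[0,T]$, and at least $p$ sites have $|u_i(T)|>u_0/4$.*

*Proof.* Fix a set $A$ of $p$ sites. Define $F_i^A$ as in Eq. (4), but sum only over $j\notin A$. By Eq. (6), at every state,

$$
\sum_{i=1}^N\|F_i-F_i^A\|_{C^1}^2\le CN\alpha\,\kappa(\alpha)^2\le C\alpha Lp. \tag{26}
$$

Call $i\in A$ *quiet* if $\int_0^T\|F_i^A-f\|_{C^1}\,dt\le\varepsilon$, where $\varepsilon$ is a small constant fixed below. If $\|u\|\le\alpha^{0.1}$ throughout, Eqs. (10) and (26) bound the average of these integrals over $A$ by $CT\sqrt L\,\alpha^{0.1}$. At least half of $A$ is then quiet.

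Let $\mathcal A_A$ be the event that at least $p/2$ sites of $A$ are quiet and have $|u_i(T)|>u_0/4$. The event in the lemma is contained in the union of the $\mathcal A_A$.

Let $\mathbb Q$ be the law of the dynamics with every $F_i$ replaced by $F_i^A$. Under $\mathbb Q$, the sites outside $A$ evolve autonomously. Condition on their paths. This determines the functions $F_i^A$ and the quiet sites, and the sites in $A$ become independent scalar diffusions. We claim that a quiet site has $|u_i(T)|>u_0/4$ with probability at most $e^{-cT}$.

Choose a small interval $I_*$ about $u_*$ on which $f'\le-c<0$. There is a constant $T_2$ such that the flow $\dot u=f_0-f(u)$ maps the complement of $I_*$ into $[-u_0/8,u_0/8]$ at all times after $T_2$. Except with probability $CTe^{-c/D}$, the path $\sqrt{2D}B_i$ oscillates by at most $\varepsilon$ on every unit interval in $[1,T]$. Assume this. For small $\varepsilon$, Gronwall's inequality on successive intervals of length at most $2T_2$ shows that a quiet site which is outside $I_*$ at any time in $[1,T-T_2]$ ends with $|u_i(T)|\le u_0/4$.

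Now fix the noise increments after time $1$. Two solutions that stay in $I_*$ separate at an exponential rate. Hence the values $u_i(1)$ that lead to staying in $I_*$ on $[1,T-T_2]$ lie in an arc of length $Ce^{-cT}$.

On $[0,1]$, write $B_i(t)$ as a Brownian bridge plus $tZ$, where $Z$ is an independent standard normal variable. The variational equation gives $c\sqrt D\le\partial u_i(1)/\partial Z\le C\sqrt D$ for the phase lifted to $\mathbb R$. So $u_i(1)$ has density at most $C/\sqrt D$ on the circle. Since $D\ge\alpha$ and $T=L^2$, the claim follows. Consequently

$$\mathbb Q(\mathcal A_A)\le2^pe^{-cTp/2}.$$

By Girsanov's theorem and Eq. (26), the density of the true path law with respect to $\mathbb Q$ has second moment at most $\exp(C\alpha LpT/D)\le\exp(CpT/L)$. The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal A_A)\le e^{-c'Tp}$. There are at most $e^{(L+1)p}$ sets $A$, and $T=L^2$, so a union bound finishes the proof. ∎

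## VI. Memory capacity

### A. Confinement by the cross-talk

The cubic term in Eq. (23) vanishes on every coordinate axis. These axes are the directions toward the other patterns. The next lemma shows that the matrix $W$ prevents escape along them.

**Lemma 7.** *There are absolute constants $R,\varepsilon>0$ such that, for small $\alpha$, every $C^1$ curve with $|y(0)|\le1$ and*

$$|\dot y-Wy+|y|^2y-y^3|\le\varepsilon$$

*satisfies $|y|<R+1$ at all times.*

*Proof.* Take $R$ large and $\varepsilon=R^{-7}$. Take $\alpha$ so small that the errors in Lemma 1(d) are below $\varepsilon$. Constants in this proof do not depend on $R$. Recall that $\|W\|\le C$.

Suppose that $|y|$ reaches $R+1$. Let $\tau_0$ be the last time with $|y|=R$ before it first does so. Let $q=y_\mu$ be a coordinate of largest modulus at $\tau_0$. By symmetry we may take it positive. Let $y^\perp$ denote the other coordinates.

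Since $W_{\mu\mu}=0$, we have $y\cdot Wy\le CR|y^\perp|$ at $\tau_0$. Also $|y|^4-\sum_\nu y_\nu^4\ge R^2|y^\perp|^2$. Thus

$$0\le y\cdot\dot y\le CR|y^\perp|-R^2|y^\perp|^2+1$$

at $\tau_0$. The vector $Z=qy^\perp$ therefore satisfies $|Z(\tau_0)|\le C_1$.

Follow the excursion, with $\mu$ fixed, as long as $|Z|\le C_1+6$. By continuity, $R-1\le q\le R+1$. With $b$ and $M$ as in Lemma 1(d),

$$
q\dot q=Z\cdot(b-Z)+O(R^{-6}), \tag{27}
$$

$$
\dot Z=q^2(b-Z)+MZ-q^{-2}(|Z|^2Z-Z^3)+(\dot q/q)Z+O(R^{-6}). \tag{28}
$$

Define

$$Z_*=b+q^{-2}Mb+q^{-4}(M^2b-b).$$

By Lemma 1(d),

$$Z_*\cdot(b-Z_*)=-q^{-2}\,b\cdot Mb-q^{-4}\big(2|Mb|^2-|b|^2\big)+O(R^{-6})=-q^{-4}+O(R^{-6}).$$

Hence

$$
q\dot q=-q^{-4}+O(|Z-Z_*|+R^{-6}). \tag{29}
$$

At $Z=Z_*$, the first three terms of Eq. (28) sum to $O(R^{-4})$, because $|b|^2=1+O(\varepsilon)$ and $|b^3|=O(\varepsilon)$. Also $\dot Z_*=O(R^{-4})$. Using Eq. (29) for the fourth term, we obtain

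$$\frac d{d\tau}|Z-Z_*|\le-\frac{R^2}2|Z-Z_*|+CR^{-4}.$$

Therefore

$$|Z-Z_*|\le(C_1+2)e^{-R^2(\tau-\tau_0)/2}+CR^{-6}.$$

In particular $|Z|\le C_1+5$, so these bounds hold for the whole excursion. For large $R$, Eq. (29) now gives $q\dot q\le Ce^{-R^2(\tau-\tau_0)/2}$. Integration yields $q^2\le R^2+CR^{-2}$. Then $|y|^2=q^2+|Z|^2/q^2<(R+1)^2$, a contradiction. ∎

### B. Proof of Theorem 1

Start at the time $T_1$ of Lemma 2. By the intermediate value theorem, a shift of $\psi$ by $O(\|u\|)$ makes $\bar v=0$. Then

$$
|x|+\|w\|\le C\alpha^{0.445},\qquad\Delta\le C\alpha^{0.89}. \tag{30}
$$

So the initial conditions of Lemma 4 hold for every admissible $\rho$. Define

$$
\rho_*=\begin{cases}(|f_0|\sqrt\alpha/|\beta|)^{1/3},&f_0\ne0,\\(a\sqrt\alpha/|\beta|)^{1/2},&f_0=0,\end{cases}
\qquad y=\frac{\tilde x}{\rho_*},\qquad\tau=|\beta|\rho_*^2(t-T_1). \tag{31}
$$

Then $y(0)\to0$ as $\alpha\to0$. Take $\rho=\max((R+2)\rho_*,\alpha^{1/4})$, with $R$ from Lemma 7. Stop at the first time before $t_{\max}$ at which $|x|=\rho$ or $\Delta=\rho^{3.5}$. Lemma 4 applies until then. We show that neither equality can occur.

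*The bound on $\Delta$.* In case 1, the energy decreases, so Lemmas 2 and 5 give $\Delta\le C(\alpha^{0.89}+\rho^{3.7})$.

In case 2, apply Lemma 6 to successive windows of length $T$, using the Markov property and a union bound. Within a window, $\psi$ departs from uniform rotation by at most $T\rho^{2.6}$. In the uniformly rotating frame we thus have $\|u\|\le C\rho<\alpha^{0.1}$. Typically, then, $\Delta\le\alpha$ at the end of every window. Between these times, Eqs. (24) and (30) give $\Delta\le C\alpha^{0.89}$.

In case 3, Eq. (24) gives $\Delta\le C(\alpha^{0.89}+\rho^2\alpha^{0.4})$ directly.

Since $\alpha\le\rho^4$, all three cases give $\Delta\le C\rho^{3.56}<\rho^{3.5}$.

*The bound on $x$ when $f_0=0$.* Equation (23) becomes

$$dy/d\tau=Wy-|y|^2y+y^3+O(\alpha^{1/20}).$$

Lemma 7 gives $|y|<R+1$, and hence $|x|<\rho$. Equation (15) gives $1-m\le C\sqrt\alpha$.

*The bound on $x$ when $f_0\ne0$.* The unit vector $n=-\operatorname{sgn}(f_0)\,\bar\eta/|\bar\eta|$ has entries $O(\sqrt\alpha)$. Equation (23) becomes

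$$
dy/d\tau=n-\operatorname{sgn}(\beta)\,(|y|^2y-y^3)+O(\alpha^{1/30}). \tag{32}
$$

On bounded sets this vector field is Lipschitz, uniformly in the dimension. Also $|n^3|=O(\alpha)$. So on bounded intervals of $\tau$, the curve $y$ follows $\varrho(\tau)n$, where $\dot\varrho=1-\varrho^3$ and $\varrho(0)=0$, with an error that vanishes as $\alpha\to0$. It therefore enters any prescribed neighborhood of $n$ in bounded time.

At $n$, the derivative of $y\mapsto n-|y|^2y$ is $-I-2nn^T$. Near $n$ we have $|y^3|\le C(|y-n|^2+\alpha)$. Thus

$$\frac d{d\tau}|y-n|\le-|y-n|+C|y-n|^2+C\alpha^{1/30}.$$

It follows that $|y|\le2$ at all times, and that $|y-n|\le C\alpha^{1/30}$ for $t\ge\alpha^{-2/5}$. Equation (15) now gives Eq. (3). ∎

### C. Proof of Theorem 2

Let $R$ now denote a large constant depending on $g$, and keep the definitions (31). We first obtain a regular state at which $|\tilde x|=(1+o(1))R\rho_*$ and all entries of $\hat x=\tilde x/|\tilde x|$ are $o(1)$, as $\alpha\to0$.

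If $f_0\ne0$, Lemma 2 gives the initial rise of the overlap. Use Lemma 4 with $\rho=2R\rho_*$. By Eq. (32), $y$ follows $\varrho n$, where now $\dot\varrho=1+\varrho^3$. It reaches $|y|=R$ in a bounded time $\tau$. Equation (24) keeps $\Delta\le C\rho^{3.56}$ meanwhile.

If $f_0=0$, let $x_0$ have equal entries and norm $R\rho_*$, and put $\rho=2R\rho_*$. Start from the small phases $u$ defined by $\chi(u)=(Hx_0)^\flat$. Then $\Delta=0$, and $|x-x_0|$, $|\bar v|$ and $\|w\|$ are all $O(\rho^3)$. By Eq. (15), $m\ge1-C\sqrt\alpha$.

In both cases we continue in stages. At the start of each stage we double $\rho$, so that $|\tilde x|\approx\rho/4$. The stage ends when $|\tilde x|=\rho/2$. Regularity at the previous scale supplies the initial conditions of Lemma 4. Given a small constant $\varepsilon$, we can take $R$ large and $\rho_0$ small so that Eq. (23) reads

$$\frac{d\tilde x}{dt}=|\beta|\big(|\tilde x|^2\tilde x-\tilde x^3\big)+O(\varepsilon|\tilde x|^3).$$

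Hence

$$\frac{d\hat x_\mu}{dt}=|\beta||\tilde x|^2\Big[\hat x_\mu\Big(\sum_\nu\hat x_\nu^4-\hat x_\mu^2\Big)+O(\varepsilon)\Big].$$

If $\hat x_\mu^2=2/3$, then $\sum_\nu\hat x_\nu^4\le5/9$, so $|\hat x_\mu|$ is decreasing. Thus $\max_\mu\hat x_\mu^2\le2/3$ is preserved, and

$$\frac{d|\tilde x|}{dt}=|\beta||\tilde x|^3\Big[1-\sum_\nu\hat x_\nu^4+O(\varepsilon)\Big]\ge\tfrac14|\beta||\tilde x|^3 .$$

Each stage therefore lasts $O(\rho^{-2})$. By Eq. (24), it adds $O(\rho^{3.6})$ to $\Delta$. These increments form a geometric series, so $\Delta<\rho^{3.5}$ is preserved as well.

We continue until $\rho>\rho_0/2$, which takes a total time $O(\rho_*^{-2})$. At the end of that stage, Eq. (15) gives $1-m\ge c\rho_0^2$. This bound does not depend on $\alpha$. ∎

### D. Particular models

For $g(\phi)=\sin\phi$, we have $f_0=0$ and $\beta=1$. At small fixed load, the noiseless network of [1] thus recalls each of $\alpha N$ patterns from a cue and keeps overlap $1-O(\sqrt\alpha)$ forever.

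The asymmetric function $g(\phi)=\sin(\phi+\sigma)-\sin\sigma$ was used in [1] to study the acceleration effect. For $0<|\sigma|<\pi/2$, it satisfies (H), with $f_0=\sin\sigma$ and $\beta=1/\cos\sigma$. In cases 2 and 3 of Theorem 1,

$$1-m\sim\tfrac12\big(\alpha\sin^2\sigma\cos^2\sigma\big)^{1/3}\qquad(\alpha\to0).$$

For $g(\phi)=\sin\phi+\nu\sin3\phi+\sigma\cos\phi$, condition (H) holds when $-1/3<\nu<1$ and $\sigma$ is small. Here

$$\beta=1+27\nu+\frac{\sigma^2}{1+3\nu}.$$

For small $\sigma\ne0$, accurate retrieval is lost when $\nu$ falls below approximately $-1/27$. A third harmonic of about four percent is enough, although the network with one stored pattern remains stable.

## VII. Conclusion

Retrieval in Hebbian oscillator networks was analyzed at small extensive load, for smooth coupling functions satisfying (H). The motion near a pattern reduces to Eq. (23), whose coefficients involve only the value and first three derivatives of $f$ at zero. A positive $\beta$ gives extensive capacity, on the time scales of Theorem 1. When $f(0)\ne0$, a negative $\beta$ rules out lasting accurate retrieval.

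Several questions remain. The proofs give no useful numerical value for $\alpha_0$, so they do not test the prediction $\alpha_c=0.042$. Theorem 2 does not exclude states with a positive overlap bounded away from one, and the case $\beta=0$ requires higher-order terms. For noiseless networks with non-odd $g$, retention is proved only up to time $\alpha^{-3/5}$.

Finally, the gapped coupling functions simulated in [1] are discontinuous and are not covered. Their gaps lie entirely in the even harmonics, which drop out of Eq. (23) for smooth $g$. This suggests that the improvement observed there is an effect of higher order in the load.
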